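\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathfrak F}
\newcommand{\K}{\mathcal K}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\bs}{\mathbf s}

\begin{document}

\title{Long delays in stochastic optimal control:\\ a mean-field limit and an exactly solvable phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the limit of the optimal value of a stochastic control problem as its delay $\delta$ tends to infinity. The state is a nondegenerate jump diffusion on the product of a torus and a finite abelian group. A fully informed controller chooses the drift and the jump rates, at a cost of quadratic and entropic type. No concavity in the state is assumed. If the delay measure consists of finitely many atoms and a part whose Fourier transform vanishes at infinity, then the long-run average value converges, and so does the normalized value with discount rate of order $1/\delta$. In the limit the atomless part of the delay becomes a mean-field interaction, while the atoms couple a family of stationary processes. For a general singular measure the limit need not exist. We then solve a nonlinear two-state problem with one discrete delay explicitly, for every $\delta$. Its optimal feedback is a ratio of Pfaffians. Its limit value has a singularity at a critical coupling, across which the relaxation time of the optimal state changes from linear to exponential in $\delta$.
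\end{abstract}

\noindent\textsf{Keywords: Optimal control; Stochastic delay equation; Mean-field; Infinite horizon; Pfaffian; Phase transition.}

\noindent\textsf{2020 Mathematics Subject Classification: Primary 93E20; 34K50. Secondary 49N80; 60K35; 82B23.}

\section{Introduction}

Models of neural activity and of systemic risk often contain both a delay and a mean field. Agram and R{\o}se \cite{AR} study the infinite horizon control of such systems. They describe the delay by measures, with Dirac and absolutely continuous measures as the main cases, and they derive maximum principles. Maximum principles for delayed systems are now known in great generality, see e.g.\ \cite{Li,MSWZ}. Much less is known about what a delay does to the solution. The classical solvable problems are linear-quadratic \cite{KM} or reduce to finite dimension \cite{EOS,LR}, and the consumption rate computed in \cite{AR} does not involve the delay.

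In this paper we study delays that are long compared with the time scale of the noise. The two kinds of delay measure then behave very differently.

Theorem \ref{th:limit} identifies the limit of the value, for nondegenerate systems on a compact state space whose drift and jump rates are fully controlled (Assumptions (I) and (II) below). A single delayed equation turns into a continuum of stationary systems, much like the neural field \cite{Touboul} that motivates \cite{AR}. A distributed delay makes these systems interact through their means. In particular it can be replaced by its expectation, although there is only one particle. A discrete delay makes them interact through their paths.

The second kind of interaction can produce a phase transition. We show this for a state $X(t)=\pm1$ which switches at a natural rate $\nu$, can be steered at an entropic cost, and earns $JX(t)X(t-\delta)$ with $J>0$. Theorem \ref{th:exact} gives the optimal feedback and the optimal average reward
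\[
\frac1{4\pi}\int_\R\log\Big(1+\frac{4\nu^2+4J^2+8\nu J\cos\delta\omega}{\omega^2}\Big)d\omega-\nu .
\]
The optimal switching rate is bounded above and below uniformly in $\delta$. Nevertheless, by Theorem \ref{th:phase}, the relaxation time of the optimal state is of order $\delta$ if $J<\nu$, of order $\delta^2$ if $J=\nu$, and of order $\delta^{3/2}e^{2(J-\nu)\delta}$ if $J>\nu$.

That a long delay acts as a space variable is an idea from physics \cite{AGLM}. For systems without control, \cite{FGMG} gives numerical evidence of a critical transition and \cite{TP} solves a two-state model. The passage from a spread-out interaction to a mean field is classical for Gibbs measures \cite{LP}, and the lexicographic past that we use for fields appears in \cite{Follmer}. In control, the closest work we know is \cite{Kouhkouh}, which compares ergodic mean-field control with a problem where the law is replaced by the occupation measure. We know of no earlier long-delay limit theorem for nonlinear stochastic control.

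After the logarithmic transformation \cite{Fleming}, the two-state problem is a continuous-time version of the helical Ising model of Kramers and Wannier \cite{KW}. The use of Pfaffians and fermions for that model goes back to \cite{HG,SML}. The limit value is, up to sign and a constant, Pfeuty's ground state energy \cite{Pfeuty}, the counterpart of Onsager's free energy \cite{Onsager}. Finite-size gaps of the periodic quantum chain are studied in \cite{CJ}. What we add here is the solution for each finite delay, with the feedback and the relaxation rate. Our proofs use no result on the Ising model.

\section{Infinite horizon optimal control problem with a long delay}

Let $S=\mathbb T^d\times F$, where $\mathbb T=\R/2\pi\mathbb Z$ and $F$ is a finite abelian group. Either factor may be trivial. A \emph{controlled process} $(X,a)$, on some filtered probability space, consists of an adapted $S$-valued process $X$ and a predictable, locally integrable control $a=(u,k)$ with values in $\R^d\times[0,\infty)^{F\setminus\{0\}}$ such that
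\[
dX(t)=\Big(u(t)\,dt+dB(t),\ \sum_{e\ne0}e\,dN_e(t)\Big).
\]
Here $B$ is a Brownian motion and the $N_e$ are counting processes without common jumps, with intensities $k_e$. The controller chooses the space and the filtration. The process is \emph{uncontrolled} if $u=0$ and all $k_e=1$. Put
\[
D(a'|a)=\tfrac12|u'-u|^2+\sum_e\Big(k_e'\log\frac{k_e'}{k_e}-k_e'+k_e\Big),\qquad \ell(a)=D\big(a\,|\,(0,\mathbf 1)\big).
\]

Let $\Phi:S\to\R^{d_1}$ be continuous with $|\Phi|\le1$, and let $\mu$ be a bounded Borel measure on $[0,1]$ with values in the $d_2\times d_1$ matrices. Set $X(t)=x_0$ for $t\le0$. The reward rate is $g(\bX(t),a(t))$, where
\[
\bX(t)=\int_{[0,1]}\mu(ds)\,\Phi(X(t-\delta s)).
\]

\noindent\textbf{Assumption (I)} We have $\mu=\mu^a+\mu^c$, where $\mu^a$ has finite support and the Fourier transform of $\mu^c$ vanishes at infinity.

\medskip
This covers all finite sums of Dirac and absolutely continuous measures.

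\medskip
\noindent\textbf{Assumption (II)} The function $g$ is Borel, and there is a constant $C$ such that for $|\bx|,|\bx'|\le\|\mu\|$:
\begin{description}
\item[i)] $-C(1+\ell(a))\le g(\bx,a)\le C-\ell(a)/C$;
\item[ii)] for each $\eta>0$ there is $C_\eta$ with $|g(\bx,a)-g(\bx',a)|\le\eta(1+\ell(a))+C_\eta|\bx-\bx'|$;
\item[iii)] $a\mapsto g(\bx,a)+C\ell(a)$ is convex.
\end{description}

\begin{example}
The delay may enter the dynamics. Suppose that the drift is $b(\bX(t))+v(t)$ with a control $v$, that the natural jump rates are $\nu_e(\bX(t))>0$, and that
\[
g(\bx,a)=f(\bx)-c(u-b(\bx))-\sum_e\Big(k_e\log\frac{k_e}{\nu_e(\bx)}-k_e+\nu_e(\bx)\Big).
\]
Assumption (II) holds if $f,b,\nu_e$ are continuous and the cost $c(v)$ has a bounded Hessian and grows quadratically.
\end{example}

\subsection{The optimization problem}

Let either $\rho\ge0$ and $T<\infty$, or $\rho>0$ and $T=\infty$. Define
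\[
V_\delta(\rho,T)=\sup\frac1\delta\,\E\int_0^{T\delta}e^{-\rho t/\delta}g(\bX(t),a(t))\,dt,\qquad
\Lambda(\delta)=\sup\,\liminf_{t\to\infty}\frac1t\,\E\int_0^tg(\bX(y),a(y))\,dy,
\]
with suprema over all controlled processes. The discounted criterion corresponds to a recursive utility with driver $-c_1Y+c_2\E[Y]+g$, as in \cite[Section 5]{AR}, where $c_1-c_2=\rho/\delta$. We do not treat nonlinear drivers or partial information.

We write $\bar V_\delta$ and $\bar\Lambda(\delta)$ for the values of the mean-field delayed problem in which $\bX$ is replaced by
\[
\bar\bX(t)=\int\mu^a(ds)\,\Phi(X(t-\delta s))+\int\mu^c(ds)\,\E[\Phi(X(t-\delta s))].
\]

\subsection{The limit problem}

The limit has a slow time $\tau$ and a fast time $t$. A \emph{controlled field} is a family of \emph{layers} $(X_\tau(t),a_\tau(t))_{t\ge0}$, indexed by $\tau\ge0$ and defined on one probability space, with the following properties.
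\begin{enumerate}
\item Each layer is a controlled process, with arbitrary initial state, for a filtration $(\F^\tau_t)_{t\geq0}$. Moreover $\F^{\tau'}_\infty\subset\F^\tau_0$ for $\tau'<\tau$.
\item The joint law of finitely many layers is invariant under common shifts of $t$.
\item For all $\sigma_1,\dots,\sigma_p\ge0$, the joint law of the layers $\tau+\sigma_1,\dots,\tau+\sigma_p$ is a Borel function of $\tau$.
\end{enumerate}
Controls are regarded here as elements of $L^1_{\rm loc}$. Put $X_\tau\equiv x_0$ for $\tau<0$, let $m(\tau)=\E[\Phi(X_\tau(0))]$, and define
\begin{gather*}
\bX_\tau(t)=\int\mu^a(ds)\,\Phi(X_{\tau-s}(t))+\int\mu^c(ds)\,m(\tau-s),\\
V_\infty(\rho,T)=\sup\int_0^Te^{-\rho\tau}\,\E\Big[\int_0^1g(\bX_\tau(t),a_\tau(t))\,dt\Big]d\tau .
\end{gather*}
The supremum is over all controlled fields. The atoms of $\mu$ generate a subgroup $\Gamma\cong\mathbb Z^q$ of $\R$. The layers in one coset of $\Gamma$ interact through their paths, and different cosets interact only through $m$.

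\section{The long delay limit}

\subsection{Conditioning, gluing and stacking}

The first lemma is a form of known entropy bounds \cite{Leonard,Yor}. We include the short proof.

\begin{lemma}\label{le:cond}
Let $(X,a)$ be a controlled process under $P$ on a finite time interval.
\begin{description}
\item[(a)] If $P'\le cP$ is a probability, then under $P'$ the process $X$ has a control $a'$ with $\E'\int D(a'|a)dt\le\log c$.
\item[(b)] Suppose that Assumption (II) holds and $\E\int\ell(a)dt<\infty$. Let $A_1,\dots,A_n$ be a partition into events, and let $0\le w\le1$ be deterministic. For some $i$, the control $a^i$ of $X$ under $P_i=P(\cdot\,|A_i)$ satisfies
\[
\E_i\int w\,g(\bX,a^i)\,dt\ge\E\int w\,g(\bX,a)\,dt-C\log n .
\]
\end{description}
\end{lemma}

\begin{proof}
(a) Girsanov's theorem \cite[III.3.24]{JS} gives $a'$, with $k_e'=0$ where $k_e=0$. For bounded predictable $y$ and $y_e$ put
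\[
Z=\int y\,dB+\sum_e\int y_e\,dN_e-\int\Big(\tfrac12|y|^2+\sum_e(e^{y_e}-1)k_e\Big)dt .
\]
Then $\E e^Z\le1$, so $\E'Z\le\log c$ by Jensen's inequality. Take for $y$ and $y_e$ stopped truncations of $u'-u$ and $\log(k_e'/k_e)$. The $P'$-compensator of $Z$ then has a nonnegative integrand which increases to $D(a'|a)$.

(b) Let $a'=\sum_i1_{A_i}a^i$. By (a), $\E\int D(a'|a)dt\le-\sum_iP(A_i)\log P(A_i)\le\log n$. The controls $a$ and $a'$ compensate the same processes, so $a$ is the conditional expectation of $a'$ given the predictable $\sigma$-field, under $P\otimes dt$. This gives $\E\int w(\ell(a')-\ell(a))dt=\E\int wD(a'|a)dt\le\log n$. Now apply Jensen's inequality to $g(\bX,\cdot)+C\ell$, and choose the best $i$.
\end{proof}

We say that $(\tilde X,\tilde a)$ has \emph{resets} at deterministic times $0\le t_1<t_2<\cdots$ if it is a controlled process between these times, for one filtration, while $\tilde X(t_j)$ may be any $\F_{t_j}$-measurable point.

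\begin{lemma}\label{le:glue}
For $\varepsilon>0$ there is a constant $c_\varepsilon$ with the following property. Suppose that $(\tilde X,\tilde a)$ starts from $\tilde X(0-)=x_0$ and has resets at least $2$ apart. On an extension of the space there is a controlled process $(X,a)$ starting from $x_0$ such that $\E\int_{t_j}^{t_j+1}\ell(a)dt\le c_\varepsilon$ for all $j$, while $a=\tilde a$ and $|\Phi(X)-\Phi(\tilde X)|\le\varepsilon$ outside the intervals $[t_j,t_j+1]$.
\end{lemma}

\begin{proof}
Choose a neighbourhood $U$ of $0\in S$ such that translations by $U$ change $\Phi$ by at most $\varepsilon$. Take independent variables $\epsilon_j$, uniform on $U$. Let $X=\tilde X$ before $t_1$ and $X=\tilde X+\epsilon_j$ on $[t_j+1,t_{j+1})$. On $[t_j,t_j+1]$, join $X(t_j-)$ to $\tilde X(t_j+1)+\epsilon_j$ by a conditionally independent bridge of the uncontrolled process. In the new filtration, reveal $\F_{t_j+1}$ at time $t_j$, and reveal the bridge as it runs.

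Given the information at $t_j$, the bridge is the uncontrolled process reweighted so that its endpoint is uniform on $\tilde X(t_j+1)+U$. The uncontrolled transition density at time $1$ is bounded below, so the weight is bounded by a constant depending only on $U$. Lemma \ref{le:cond}(a) gives $c_\varepsilon$. Outside the bridges we have added only independent information, so the control is still $\tilde a$.
\end{proof}

By Assumption (II) i), the expected reward lost on one bridge is at most $C(2+c_\varepsilon)$.

The last lemma is of Rokhlin type. Its proof uses the minimal label device of \cite{Broder}.

\begin{lemma}\label{le:stack}
Given $T<\infty$ and $\varepsilon>0$, there is $M_0$ such that for all $\theta>0$ the following holds. There are disjoint \emph{cells} $[b,b+\theta)\subset[0,T)$ which leave a length at most $M_0\theta$ uncovered. They are grouped into \emph{stacks} of at most $M_0$ cells. Apart from cells of total length at most $\varepsilon$, each cell $I$ is \emph{good}: for each atom $s$ of $\mu$, either $I-s$ is a cell of the same stack or $I-s\subset(-\infty,0)$.
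\end{lemma}

\begin{proof}
Take a box $W\subset\Gamma$ so large that $|W\cap(W-s)|\ge(1-\varepsilon')|W\cup(W-s)|$ for all atoms $s$. Divide $\R$ into equal intervals, shorter than the distances between distinct points of $W\cup\bigcup_s(W-s)$, and give them independent uniform labels. Let $c(\tau)$ be the point of $\tau+W$ with the smallest label. Then $P(c(\tau-s)\ne c(\tau))\le\varepsilon'$. For small $\varepsilon'$ we can therefore fix the labels so that, outside a subset of $[0,T)$ of length at most $\varepsilon$, we have $c(\tau-s)=c(\tau)$ for all atoms $s$.

Let $A(y)=\{\sigma\in-W:\ y+\sigma\in[0,T),\ c(y+\sigma)=y\}$. The set where $A(y)\neq\emptyset$ splits into finitely many bounded intervals on which $A(y)$ and the signs of all $y+\sigma-s$ are constant. Cut each of them into intervals $I$ of length $\theta$, discarding a remainder, and take $\{I+\sigma:\sigma\in A(y)\}$, with $y\in I$, as a stack. The cells are disjoint because $\tau$ determines $y=c(\tau)$. A cell is good as soon as it contains a point outside the exceptional set.
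\end{proof}

\subsection{The limit theorem}

\begin{theorem}[Long delay limit]\label{th:limit}
Under Assumptions (I) and (II),
\begin{gather*}
\lim_{\delta\to\infty}V_\delta(\rho,T)=\lim_{\delta\to\infty}\bar V_\delta(\rho,T)=V_\infty(\rho,T),\\
\lim_{\delta\to\infty}\Lambda(\delta)=\lim_{\delta\to\infty}\bar\Lambda(\delta)=\lim_{T\to\infty}\frac{V_\infty(0,T)}T .
\end{gather*}
\end{theorem}

\begin{proof}
Let first $T<\infty$. We begin with two observations.

Call $\delta^{-1}\E\int_0^{T\delta}\ell(a)dt$ the \emph{effort} of a process, and define it similarly for a field. By (II) i), the values are at least $-CT$, and any process or field earning at least $-CT-1$ has effort at most a constant $M$ independent of $\delta$. By (II) ii) we get:

\smallskip
(S) If the effort is at most $M$ and the first argument of $g$ is changed by at most $\varepsilon$ in $L^1(P\otimes d\tau)$, then the reward changes by at most $\inf_\eta\{\eta(T+M)+C_\eta\varepsilon\}$. This tends to $0$ with $\varepsilon$.

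\smallskip
For $\phi$ on $[0,T)$ with $|\phi|\le1$, extended by $\Phi(x_0)$ to the left, put $\K\phi(\tau)=\int\mu^c(ds)\phi(\tau-s)$. The linear part of $\K$ is compact on $L^2(0,T)$. Indeed, by (I) its Fourier multiplier is a uniform limit of compactly supported ones, and these give Hilbert--Schmidt operators. Hence:

\smallskip
(K) The functions $\K\phi$ form a precompact set in $L^2(0,T)$. In particular their mean oscillation on cells of length $\theta$ tends to $0$ with $\theta$, uniformly in $\phi$. If $\int\chi\,(\phi_\delta-\phi_\delta')\,d\tau\to0$ in probability for every continuous $\chi$, then $\E\|\K\phi_\delta-\K\phi_\delta'\|_2\to0$.

\smallskip
Below $\phi(\tau)=\Phi(X(\delta\tau))$, $L\ge2$ is an integer, and the cells are those of Lemma \ref{le:stack} with $\theta=L/\delta$. A quantity is \emph{small} if it vanishes when $\delta\to\infty$, $L\to\infty$ and $\varepsilon\to0$, in this order.

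\emph{Step 1: $\limsup(V_\delta-\bar V_\delta)\le0$.} By (K), the range of $\K$ has an $\varepsilon$-net of some size $n$ independent of $\delta$. Take a nearly optimal process for $V_\delta$, and partition the probability space according to the point of the net closest to $\K\phi$. By Lemma \ref{le:cond}(b) we can condition on one of these events and lose at most $C\delta^{-1}\log n$. After conditioning, $\|\K\phi-\K\E[\phi]\|_2\le2\varepsilon$ almost surely. By (S), replacing $\bX$ by $\bar\bX$ has a small effect.

\emph{Step 2: $\limsup\bar V_\delta\le V_\infty$.} Take independent copies $(X^{(j)},a^{(j)})$, $j\ge0$, of a nearly optimal process for $\bar V_\delta$. Let $b_1<\dots<b_p$ be the left endpoints of the cells, and set
\[
\tilde X_i(jL+t)=X^{(j)}(\delta b_i+t),\qquad0\le t<L,\quad j\geq0 .
\]
At time $jL+t$, let layer $i$ know the copies $j'<j$ up to time $\delta b_i+L$, the copy $j$ up to $\delta b_i+t$, and the copies $j'>j$ up to $\delta b_i$. These filtrations are nested as required, and each layer is a controlled process with resets at the times $jL$. Apply Lemma \ref{le:glue} to the layers in turn, revealing the new variables to the later layers. On $[L,\infty)$ the joint law of the resulting layers is $L$-periodic. Starting the clock at an independent uniform time in $[L,2L)$, known to all layers, makes it stationary.

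For each $y\in[0,\theta)$ take an independent copy of these $p$ layers, and place them at $\tau=b_i+y$. Use independent stationary uncontrolled layers for all other $\tau$, and let each layer know all earlier ones. This is a controlled field, since the laws in property 3 are piecewise constant in $\tau$.

On each cell, $m$ differs from the average of $\E[\phi]$ over the cell by at most $\varepsilon+2/L$. By (K), $\|\K m-\K\E[\phi]\|_2$ is small. Now compare layer $\tau=b_i+y$ at phase $t\in(1,L)$ with the copy that it follows, at time $\delta b_i+t$. The controls are equal. If the cell is good, the atomic parts of $\bX_\tau$ and $\bar\bX$ differ by at most $\varepsilon\|\mu\|$. The remaining parts are $\K m(\tau)$ and $\K\E[\phi](b_i+t/\delta)$, and by (K) their difference is small in mean. The discount factors differ by at most $\rho\theta$. The bridges cost at most $TC(2+c_\varepsilon)/L$, and the uncovered set at most $2CM_0\theta$. By (S), the field earns at least $\bar V_\delta$ minus a small quantity.

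\emph{Step 3: $\liminf V_\delta\ge V_\infty$.} Take a nearly optimal field. Independently for each stack, draw $y$ uniformly from $[0,\theta)$, and then draw a copy of the layers $(X_{b+y},a_{b+y})$, where $b$ runs over the left endpoints in the stack. Put
\[
\tilde X(\delta b+t)=X_{b+y}(t),\qquad\tilde a(\delta b+t)=a_{b+y}(t),\qquad0\le t<L,
\]
and let $\tilde X$ run uncontrolled outside the cells. Use the filtration generated by the offsets $y$ and the past of $(\tilde X,\int\tilde a)$. By property 1 and the independence of the stacks, this is a controlled process with resets at the times $\delta b$.

Let $\tilde\phi(\tau)=\Phi(\tilde X(\delta\tau))$. On a cell, $\E[\tilde\phi]$ is the average of $m$ over that cell. For continuous $\chi$, the stacks make at most $T/\theta$ independent contributions to $\int\chi\tilde\phi$, each of size $O(\theta)$. Thus $\int\chi(\tilde\phi-m)\to0$ in probability, and $\E\|\K\tilde\phi-\K m\|_2\to0$ by (K).

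Apply Lemma \ref{le:glue}. For the resulting process, $\E\|\K\phi-\K m\|_2$ is small. Compare it at time $\delta b+t$ with layer $b+y$ at time $t$. The errors are exactly those listed in Step 2, so the process earns at least the reward of the field minus a small quantity.

Steps 1--3 prove the first assertion for $T<\infty$.

\emph{Step 4: infinite horizon.} We have $g\le C$, and no control earns at least $-C$. So for $\rho>0$, truncation at $T$ changes each of the three values by at most $Ce^{-\rho T}/\rho$. This settles $T=\infty$.

Let $V^\circ_\delta(T)$ be $V_\delta(0,T)$ with $X(0)$ chosen freely. Steps 1 and 2 apply to it, so it also converges to $V_\infty(0,T)$. Cut a nearly optimal process for $\Lambda(\delta)$ into pieces of length $T\delta$, and replace the past of each piece by $x_0$. This changes $\bX$ during a fraction $1/T$ of the time. Conversely, glue independent copies of a nearly optimal process for $V^\circ_\delta(T)$. In both cases the effort per unit time is bounded by (II) i). Hence, for $\delta\ge1$, $T\ge2$ and all $\eta,\varepsilon>0$,
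\[
\Big|\Lambda(\delta)-\frac{V^\circ_\delta(T)}T\Big|\le C'\Big(\eta+C_\eta\Big(\varepsilon+\frac1T\Big)+\frac{1+c_\varepsilon}T\Big),
\]
where $C'$ depends only on $C$ and $\|\mu\|$. So $V^\circ_\delta(T)/T\to\Lambda(\delta)$ uniformly in $\delta\geq1$, and the limits in $\delta$ and $T$ exist and commute. The same argument applies to $\bar\Lambda$.
\end{proof}

Without discrete delays the limit is a deterministic problem.

\begin{corollary}
Under Assumptions (I) and (II), suppose that $\mu$ has no atom in $(0,1]$. Let $\mathcal G(m,\kappa)$ be the supremum of $\E\int_0^1g(\mu(\{0\})\Phi(X(t))+\kappa,a(t))dt$ over stationary controlled processes with $\E[\Phi(X(0))]=m$. Then, for $T<\infty$,
\[
\lim_{\delta\to\infty}V_\delta(\rho,T)=\sup_{m\ \text{step function}}\int_0^Te^{-\rho\tau}\,\mathcal G\big(m(\tau),\K m(\tau)\big)\,d\tau .
\]
\end{corollary}

\begin{proof}
For the fields of Step 2, $m$ is a step function. This gives ``$\le$''. For the converse, approximate $\K m$ by a step function, take independent nearly optimal layers with a fixed law on each step, and use (S).
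\end{proof}

\subsection{A singular delay measure}

The Fourier condition in Assumption (I) cannot be weakened to the absence of atoms.

\begin{example}
Let $S=\mathbb T$, $\Phi(x)=e^{ix}$ and $g=|\bx|^2-\frac12(u-2)^2$. Put $n_j=2^{j^2}$. Let $\mu$ be the law of $\sum_{j\ge1}\xi_j/n_j$, where the $\xi_j$ are independent and uniform on $\{0,\dots,n_j/(2n_{j-1})-1\}$. This measure has no atoms. We claim that $\Lambda(\delta)$ does not converge.

Along $\delta=\pi n_j$ we have $|\hat\mu(2\delta)|\to2/\pi$, because $n_j\sum_i\xi_i/n_i$ modulo $1$ becomes uniform on $[0,\frac12]$. Under the feedback $u=2-\kappa\sin(X-2t)$, the process $X-2t$ has invariant density proportional to $e^{2\kappa\cos y}$. Since $\E|\bX|^2\ge|\E\bX|^2$, we get $\liminf_j\Lambda(\pi n_j)\ge(4/\pi^2-1/4)\kappa^2+o(\kappa^2)$. This is positive for small $\kappa$.

Along $\delta=\sqrt{n_jn_{j+1}}$, the factor of $\hat\mu$ coming from $\xi_{j+1}$ shows that $\hat\mu(\delta\omega)\to0$ locally uniformly in $\omega\ne0$. Hence
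\[
\limsup_j M_\delta^2\le\frac4{17},\qquad\text{where}\quad M_\delta=\sup_\omega\frac{|\hat\mu(\delta\omega)|}{|i(\omega-2)+\frac12|}.
\]
For any control, It\^o's formula gives
\[
e^{iX(t)}=i\int_0^te^{(2i-1/2)(t-y)}(u(y)-2)e^{iX(y)}dy+\chi(t),
\]
where $\chi$ collects the initial value and the stochastic integral, and $|\E[\chi(t)\overline{\chi(t')}]|=e^{-|t-t'|/2}$. By Plancherel's theorem, up to a term that vanishes with the horizon, the time average of $\E|\bX|^2$ is at most $2M_\delta^2$ times that of $\E(u-2)^2$, plus $2\iint e^{-\delta|s-s'|/2}\mu(ds)\mu(ds')$. Eventually $2M_\delta^2<\frac12$, and the double integral tends to $0$. So $\limsup\Lambda(\delta)\le0$ along this sequence.
\end{example}

\section{Optimal switching with a discrete delay}

Suppose now that $X(t)\in\{-1,1\}$ changes sign at a controlled rate $k(t)$. Given $\nu,J>0$, we want to maximize the long-run average of
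\begin{equation}\label{eq:g}
JX(t)X(t-\delta)-\Big(k(t)\log\frac{k(t)}\nu-k(t)+\nu\Big).
\end{equation}
Thus the system is rewarded for repeating what it did one period earlier. Assumptions (I) and (II) hold, with $\bX(t)=(X(t),X(t-\delta))$.

Let $\bs_t=(s_1<\dots<s_n)$ list the ages of the jumps in $(t-\delta,t]$. Then $X(t)X(t-\delta)=(-1)^n$. On functions $\psi(\bs)$, consider the operator
\begin{equation}\label{eq:A}
\mathcal A_{\alpha,\beta}\psi(\bs)=\partial\psi(\bs)+\alpha\psi(0,\bs)+\beta(-1)^n\psi(\bs),\qquad\psi(\bs,\delta)=\psi(\bs),
\end{equation}
where $\partial=\sum_i\partial/\partial s_i$. The boundary condition says that a jump of age $\delta$ is forgotten. The optimal control will come from $(\alpha,\beta)=(\nu,J)$. The relaxation rate requires other signs, so we assume only that $\alpha\beta\neq0$ and $\alpha+\beta>0$.

\subsection{The spectral factorization}

Put $Q(z)=4\alpha^2+4\beta^2+8\alpha\beta\cosh\delta z-z^2$. Then $Q(i\omega)=\omega^2+4|\alpha+\beta e^{i\delta\omega}|^2>0$. Define, for $\operatorname{Re}z>0$,
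\begin{equation}\label{eq:Delta}
\lambda=\frac1{4\pi}\int_\R\log\frac{Q(i\omega)}{\omega^2}\,d\omega,\qquad
\Delta(z)=(z+1)\exp\Big(\frac1{2\pi}\int_\R\log\frac{Q(i\omega)}{1+\omega^2}\,\frac{d\omega}{z-i\omega}\Big).
\end{equation}
From now on a hat denotes the Laplace transform. The next lemma shows that $1/\Delta=\hat R$ for a function $R$. We set
\begin{equation}\label{eq:G}
\begin{aligned}
G(*,s)&=h(s)=1-2\beta\int_0^{\delta-s}R(y)\,dy,\\
G(s,s')&=h(s)h(s')+2\int_0^{\delta-s'}h(s+y)h'(s'+y)\,dy,\qquad0\le s<s'\le\delta .
\end{aligned}
\end{equation}
Here $*$ is an extra point, and $G$ is extended antisymmetrically to $\Sigma=\{*\}\cup[0,\delta]$. Values at coinciding ages are always understood as limits from increasing order.

\begin{lemma}\label{le:factor}
We have $1/\Delta=\hat R$ with $R\in C^1[0,\infty)$. The function $\Delta$ extends to the entire function $z+2\lambda+2\alpha\int_0^\delta e^{-zs}h'(s)ds$, whose zeros are the zeros of $Q$ with negative real part. Moreover
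\begin{gather}
h(\delta)=1,\qquad G(s,\delta)=h(s),\qquad\lambda=\alpha h(0)+\beta,\label{eq:id1}\\
\partial G(s,s')=h'(s)h(s')-h(s)h'(s'),\qquad\alpha G(0,s)=(\lambda+\beta)h(s)-h'(s).\label{eq:id2}
\end{gather}
\end{lemma}

\begin{proof}
The function $q(\omega)=\log(Q(i\omega)/(1+\omega^2))$ and its derivative are $O(\omega^{-2})$. So its inverse Fourier transform $c$ satisfies $c,c'\in L^1$, and $1+c(0)=2\lambda$. We have $\Delta=(z+1)e^{\hat c}$ and $z\hat c=c(0)+\widehat{c'}$. Expanding $e^{\pm\hat c}$ in the convolution algebra, we obtain
\[
\Delta=z+2\lambda+\hat p,\qquad1/\Delta=\hat R,
\]
with real $p,R\in L^1(0,\infty)$, where $R$ is continuous and $R(0)=1$. The identity $\Delta\hat R=1$ reads
\begin{equation}\label{eq:R}
R'+2\lambda R+p*R=0,
\end{equation}
so $R\in C^1$. Also $\Delta(i\omega)\Delta(-i\omega)=Q(i\omega)$, that is, $\Delta(i\omega)=Q(i\omega)\hat R(-i\omega)$. Take inverse Fourier transforms and restrict to $s>0$. This gives $p(s)=4\alpha\beta R(\delta-s)=2\alpha h'(s)$ for $s<\delta$, and $p(s)=0$ for $s>\delta$. Hence $\Delta$ is entire and $\Delta(z)\Delta(-z)=Q(z)$. The claim on the zeros follows, since $\Delta\ne0$ for $\operatorname{Re}z\ge0$.

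Next, $\Delta(0)=\sqrt{Q(0)}=2(\alpha+\beta)$ gives $\lambda=\alpha h(0)+\beta$. All other identities are immediate from (\ref{eq:G}), except the last one. That one holds at $s=\delta$ because $h'(\delta)=2\beta$. The derivative of the difference of its two sides is
\[
h''(s)-2\lambda h'(s)-\int_0^{\delta-s}p(y)h'(s+y)\,dy=-2\beta\,(R'+2\lambda R+p*R)(\delta-s),
\]
which vanishes by (\ref{eq:R}).
\end{proof}

Let $\zeta$ be the smallest value of $|\operatorname{Re}z|$ over the zeros of $Q$. On the space $\mathcal E$ of continuous functions on $\Sigma$ with $f(*)+f(\delta)=0$, define
\[
\mathcal Lf(s)=f'(s)-\alpha f(0)h(s)+\alpha f(*)G(0,s),\qquad\mathcal Lf(*)=\alpha f(0)-(\lambda+\beta)f(*).
\]
The domain consists of the $C^1$ functions $f\in\mathcal E$ with $\mathcal Lf\in\mathcal E$.

\begin{lemma}\label{le:L}
The eigenvalues of $\mathcal L$ are the zeros of $\Delta$. The operator $\mathcal L$ generates a strongly continuous semigroup on $\mathcal E$ with growth bound $-\zeta$.
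\end{lemma}

\begin{proof}
A solution of $\mathcal Lf=zf$ is determined by $(f(0),f(*))$. Integrate the equation against $e^{-zs}$ over $[0,\delta]$ and use (\ref{eq:id2}). With transforms taken over $[0,\delta]$, the conditions on this pair are
\[
(1+\alpha\hat h)f(0)=\big((\lambda+\beta)\hat h-\widehat{h'}-e^{-\delta z}\big)f(*),\qquad\alpha f(0)=(z+\lambda+\beta)f(*).
\]
Since $z\hat h=h(0)-e^{-\delta z}+\widehat{h'}$, the determinant is $z+2\lambda+2\alpha\widehat{h'}=\Delta(z)$.

On $\mathcal E\cong C[0,\delta]$, the operator $\mathcal L$ is the generator of a scalar linear retarded equation plus a bounded operator of finite rank. Semigroups of retarded equations are eventually norm continuous, and compact perturbations preserve this property. For such semigroups the growth bound equals the spectral bound. See \cite[Sections VI.6, III.1 and IV.3]{EN} for these three facts. Finally, the resolvent is compact, so the spectrum consists of eigenvalues.
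\end{proof}

\subsection{The transfer operators}

Let the jumps arrive as a Poisson process $N$ of rate $\nu$. Then $\bs_t$ is a Markov process. Its invariant law $\mathsf P$ is that of a Poisson sample of $[0,\delta)$. On $L^2(\mathsf P)$ define
\[
T^\pm_t\psi(\bs)=\E_\bs\Big[(\pm1)^{N(t)}\exp\Big(\nu t+J\int_0^tX(y)X(y-\delta)\,dy\Big)\psi(\bs_t)\Big].
\]
The variable $\bs_\delta$ has law $\mathsf P$ and determines the jumps in $(0,\delta]$. So $T^\pm_\delta$ are integral operators with bounded kernels. They are compact and norm continuous in $J$, and the kernel of $T^+_\delta$ is bounded below.

Call $\psi_t(\bs)$ \emph{regular} if it is $C^1$ in $(t,\bs)$ on each closed simplex, satisfies the boundary condition in (\ref{eq:A}), and is bounded together with its derivatives by $c^{n+1}(n!)^{1/4}$, locally uniformly in $t$. Such functions belong to $L^2(\mathsf P)$, and It\^o's formula gives, at every $\bs$,
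\begin{equation}\label{eq:Duh}
T^\pm_t\psi_0=\psi_t+\int_0^tT^\pm_{t-y}\,(\mathcal A_{\pm\nu,J}-\partial_y)\psi_y\,dy .
\end{equation}

We write $Q_\pm$, $\lambda_\pm$ and $\zeta_\pm$ for $Q$, $\lambda$ and $\zeta$ when $\alpha^2+\beta^2=\nu^2+J^2$ and $\alpha\beta=\pm\nu J$. With $G$ computed for $(\alpha,\beta)=(\nu,J)$, put $\psi^*(\emptyset)=1$ and
\begin{equation}\label{eq:psi}
\psi^*(s_1,\dots,s_n)=
\begin{cases}
\operatorname{Pf}\,[G(s_i,s_j)]_{i,j=1}^n,&n\text{ even},\\
\operatorname{Pf}\,[G(s_i,s_j)]_{i,j=0}^n\ \text{ with }s_0=*,&n\text{ odd}.
\end{cases}
\end{equation}

\begin{lemma}\label{le:spec}
The function $\psi^*$ is regular and $\mathcal A_{\nu,J}\psi^*=\lambda_+\psi^*$. Every eigenvalue of $T^+_\delta$ other than $e^{\lambda_+\delta}$ has modulus at most $e^{(\lambda_+-2\zeta_+)\delta}$. The spectral radius of $T^-_\delta$ is $e^{\lambda_-\delta}$ if $J\ge\nu$, and $e^{(\lambda_--\zeta_-)\delta}$ if $J<\nu$.
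\end{lemma}

\begin{proof}
\emph{Step 1: forms.} A \emph{form} $\Psi$ is a sequence of antisymmetric functions on $\Sigma^j$, $j\ge0$. We use the exterior product $\wedge$ and the contractions $\iota_a\Psi=\Psi(a,\cdot)$, which are antiderivations. A $1$-form written as an operator acts by exterior multiplication. Let $e$ be the indicator function of $*$. Consider
\begin{equation}\label{eq:Af}
\mathcal A=\partial+\alpha(e-\iota_*)\iota_0+\beta(1-2e\iota_*),\qquad(\iota_\delta+\iota_*+e)\Psi=0 .
\end{equation}

If $\Psi$ has only even degrees or only odd degrees, put $\psi(\bs)=\Psi(\bs)+\Psi(*,\bs)$. For each $n$ only one of the two terms is present, so $\psi$ determines $\Psi$. The operator $(e-\iota_*)\iota_0$ becomes $\psi\mapsto\psi(0,\cdot)$. For even forms, $1-2e\iota_*$ becomes $(-1)^n$ and the constraint becomes $\psi(\bs,\delta)=\psi(\bs)$. For odd forms they become $-(-1)^n$ and $\psi(\bs,\delta)=-\psi(\bs)$. We therefore identify an even form with $\psi$ and an odd form with $(-1)^n\psi$. Then (\ref{eq:Af}) is $\mathcal A_{\alpha,\beta}$ on even forms and $\mathcal A_{-\alpha,-\beta}$ on odd forms, with the boundary condition of (\ref{eq:A}). We use three cases, all with $\alpha+\beta>0$:
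\begin{center}
\begin{tabular}{lll}
$T=T^+$: & $(\alpha,\beta)=(\nu,J)$, & even forms;\\
$T=T^-$ and $J>\nu$: & $(\alpha,\beta)=(-\nu,J)$, & even forms;\\
$T=T^-$ and $J<\nu$: & $(\alpha,\beta)=(\nu,-J)$, & odd forms.
\end{tabular}
\end{center}

\emph{Step 2: triangular structure.} Let $\Omega=\sum_jG^{\wedge j}/j!$, whose components are the Pfaffians of $G$. With $G_a=G(a,\cdot)$ we have $\iota_a(\chi\wedge\Omega)=((\iota_a+G_a)\chi)\wedge\Omega$. By (\ref{eq:id1}) and (\ref{eq:id2}),
\begin{equation}\label{eq:Ric}
G_\delta+G_*+e=0,\qquad\partial G+\alpha(e-G_*)\wedge G_0-2\beta\,e\wedge G_*=0 .
\end{equation}
Indeed, the second expression equals $h'(s)+\alpha G(0,s)-(\lambda+\beta)h(s)$ at $(*,s)$, and it equals $\partial G(s,s')-\alpha h(s)G(0,s')+\alpha h(s')G(0,s)$ at $(s,s')$. Since $G_0(*)=-h(0)$, we also have the operator identity
\[
(e-\iota_*-G_*)(\iota_0+G_0)=h(0)+(e-G_*)G_0+(e-G_*)\iota_0+G_0\iota_*+\iota_0\iota_* .
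\]
Let $\chi=f_1\wedge\dots\wedge f_m$, with all $f_i$ in the domain of $\mathcal L$. By the first identity in (\ref{eq:Ric}), $\chi\wedge\Omega$ satisfies the constraint. By the second, the terms that raise the degree cancel, and
\begin{equation}\label{eq:tri}
\mathcal A(\chi\wedge\Omega)=\Big(\lambda\chi+\sum_if_1\wedge\dots\wedge\mathcal Lf_i\wedge\dots\wedge f_m+\alpha\,\iota_0\iota_*\chi\Big)\wedge\Omega .
\end{equation}
Hadamard's inequality shows that $\chi\wedge\Omega$ is regular. The case $m=0$ gives the first assertion.

For $m$ of the relevant parity, let $\mathcal V_m\subset L^2(\mathsf P)$ be the closed span of these forms with $m,m-2,\dots$ factors, and let $\mathcal V_m=0$ for $m<0$. Put
\[
\Psi_t=e^{\lambda t}\,e^{t\mathcal L}f_1\wedge\dots\wedge e^{t\mathcal L}f_m\wedge\Omega .
\]
By (\ref{eq:tri}), $(\mathcal A-\partial_t)\Psi_t\in\mathcal V_{m-2}$. By (\ref{eq:Duh}) and induction on $m$, each $\mathcal V_m$ is invariant under $T_t$, and
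\begin{equation}\label{eq:mod}
T_t\Psi_0-\Psi_t\in\mathcal V_{m-2}.
\end{equation}

\emph{Step 3: the union of the $\mathcal V_m$ is dense.} Give $\Sigma$ Lebesgue measure plus a unit mass at $*$. By Hadamard's inequality, $\chi\mapsto\chi\wedge\Omega$ is continuous from $L^2(\Sigma^m)$ to $L^2(\mathsf P)$. The domain of $\mathcal L$ is dense in $L^2(\Sigma)$. So $\mathcal V_m$ contains $\chi\wedge\Omega$ for every bounded $m$-form $\chi$. For such $\chi$,
\[
\chi\wedge\sum_{j\le M}\frac{(-G)^{\wedge j}}{j!}\wedge\Omega=\chi+\sum_{j>M}c_{j,M}\,\chi\wedge\frac{G^{\wedge j}}{j!},\qquad|c_{j,M}|\le2^j .
\]
The last sum vanishes for $n\leq2M$ and is bounded by $c^{n+1}(n!)^{1/4}$ uniformly in $M$. So it tends to $0$ in $L^2(\mathsf P)$. Bounded forms of finite degree are dense, which proves the claim.

\emph{Step 4: eigenvalues.} Let $\kappa\ne0$ be an eigenvalue of $T_\delta$. By compactness there is a nonzero continuous functional $\varphi$ with $\varphi T_\delta=\kappa\varphi$. By Step 3 there is a smallest $m$ such that $\varphi$ does not vanish on $\mathcal V_m$. Choose $\Psi_0$ as above, with $m$ factors and $\varphi(\Psi_0)\ne0$. By (\ref{eq:mod}), $\kappa^j\varphi(\Psi_0)=\varphi(\Psi_{j\delta})$ for all $j$. Hence $\kappa=e^{\lambda\delta}$ if $m=0$, and $|\kappa|\le e^{(\lambda-m\zeta)\delta}$ in general, by Lemma \ref{le:L}.

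For even forms, $\Omega$ is an eigenfunction with eigenvalue $e^{\lambda\delta}$. For odd forms, take an eigenfunction $f$ of $\mathcal L$ whose eigenvalue has real part $-\zeta$. Then $f\wedge\Omega$ attains the bound with $m=1$. This covers the three cases. The case of $T^-$ with $J=\nu$ follows by letting $J\downarrow\nu$, since the spectral radius is continuous on compact operators.
\end{proof}

\subsection{The optimal control}

\begin{theorem}[Explicit solution]\label{th:exact}
For all $\nu,J,\delta>0$, the optimal long-run average of (\ref{eq:g}) is
\[
\Lambda(\delta)=\frac1{4\pi}\int_\R\log\Big(1+\frac{4\nu^2+4J^2+8\nu J\cos\delta\omega}{\omega^2}\Big)d\omega-\nu .
\]
It is attained by the feedback
\[
k^*(t)=\nu\,\frac{\psi^*(0,\bs_{t-})}{\psi^*(\bs_{t-})},
\]
where $\psi^*>0$ is the Pfaffian given by (\ref{eq:Delta}), (\ref{eq:G}) and (\ref{eq:psi}). Moreover $\nu e^{-4J}\tanh\nu\le k^*\le\nu e^{4J}\coth\nu$.
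\end{theorem}

\begin{proof}
By Lemma \ref{le:spec} and (\ref{eq:Duh}), $T^+_t\psi^*=e^{\lambda_+t}\psi^*$ pointwise, and $e^{\lambda_+\delta}$ is the spectral radius of $T^+_\delta$. Jentzsch's theorem \cite[V.6.6]{Schaefer} states that the spectral radius of a compact integral operator with strictly positive kernel is a simple eigenvalue with a positive eigenfunction. We have $\psi^*(\emptyset)=1$, and the kernel lies between positive constants. Hence so does $\psi^*$.

Let $v=\log\psi^*$. The eigenvalue equation reads $\partial v+k^*+J(-1)^n=\lambda_+$. For a control $k$ of finite expected cost, apply It\^o's formula to $v(\bs_t)$. The expected integral of (\ref{eq:g}) over $[0,t]$ is then
\[
(\lambda_+-\nu)t+v(\bs_0)-\E[v(\bs_t)]-\E\int_0^tD(k(y)\,|\,k^*(y))\,dy .
\]
Since $v$ is bounded and $D\geq0$, the value is $\lambda_+-\nu$ and $k^*$ is optimal.

For the bounds, use $\psi^*=e^{-\lambda_+t}T^+_t\psi^*$ with $t=1+\delta$. The states $\bs$ and $(0,\bs)$ describe the same past with opposite present signs. The two laws of $X(1)$ have ratio between $\tanh\nu$ and $\coth\nu$. Given the path after time $1$, changing the path on $[0,1]$ does not affect $\bs_t$, and changes the exponent by at most $4J$.
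\end{proof}

\subsection{The phase transition}

Under $k^*$, the pair $(X(t),\bs_t)$ is a Markov process which describes the path segment of length $\delta$. It satisfies Doeblin's condition at time $2\delta$, so it has a unique invariant law $\Pi$. Let $P_t$ be its transition function. The relaxation rate is
\[
\gamma(\delta)=-\lim_{t\to\infty}\frac1t\log\,\sup_{x,\bs}\|P_t(x,\bs;\cdot)-\Pi\|_{\rm TV},
\]
and the relaxation time is $1/\gamma(\delta)$.

\begin{theorem}[Phase transition]\label{th:phase}
Consider the problem (\ref{eq:g}) with fixed $\nu,J>0$, and let $\delta\to\infty$.
\begin{description}
\item[(i)] The value converges to
\[
\Lambda_\infty=\frac1\pi\int_0^\pi\sqrt{\nu^2+J^2+2\nu J\cos\vartheta}\;d\vartheta-\nu .
\]
This function is analytic in $J\ne\nu$, and $\partial_J^2\Lambda_\infty\sim\frac1{\pi\nu}\log\frac1{|J-\nu|}$ as $J\to\nu$.
\item[(ii)] The relaxation rate of the optimal state satisfies
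\[
\gamma(\delta)\sim
\begin{cases}
\delta^{-1}\log(\nu/J),&J<\nu,\\[3pt]
\dfrac{\pi}{8\nu}\,\delta^{-2},&J=\nu,\\[7pt]
\sqrt{\dfrac{J-\nu}{\pi\nu J}}\;\delta^{-3/2}e^{-2(J-\nu)\delta},&J>\nu .
\end{cases}
\]
\end{description}
\end{theorem}

\begin{proof}
Put $y_0=2|J-\nu|$ and $y_1=2(J+\nu)$. Let $\xi(\omega)$ be the root of $4\nu J(\xi+\xi^{-1})=\omega^2+4\nu^2+4J^2$ in the unit disc. It is analytic in the upper half-plane cut along $[iy_0,iy_1]$, and it is $O(|\omega|^{-2})$. On the right and left sides of the cut it equals $e^{-i\vartheta(y)}$ and $e^{i\vartheta(y)}$, where $\vartheta(y)\in[0,\pi]$ solves
\[
8\nu J(1-\cos\vartheta(y))=y^2-y_0^2 .
\]
For real $\omega$ we have $Q_\pm(i\omega)=4\nu J\xi^{-1}|1\pm\xi e^{i\delta\omega}|^2$.

Insert this in (\ref{eq:Delta}). If $\delta\omega$ is replaced by a uniform angle, the logarithm of the last factor has mean zero. Since $\int_\R\log(1+c^2/\omega^2)d\omega=2\pi|c|$, the factor $4\nu J\xi^{-1}\omega^{-2}$ therefore contributes $\Lambda_\infty+\nu$. In $\int\log(1\pm\xi e^{i\delta\omega})d\omega$, move the contour onto the cut. We obtain
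\begin{equation}\label{eq:lam}
\lambda_\pm=\Lambda_\infty+\nu+\frac1\pi\int_{y_0}^{y_1}\arg\big(1\pm e^{i\vartheta(y)-\delta y}\big)\,dy .
\end{equation}

(i) The last integral tends to $0$. Furthermore $\partial_J^2\Lambda_\infty=\frac1\pi\int_0^\pi\nu^2\sin^2\vartheta\,|\nu+Je^{i\vartheta}|^{-3}d\vartheta$, and the logarithm comes from the neighbourhood of $\vartheta=\pi$.

(ii) By (\ref{eq:lam}),
\[
\lambda_+-\lambda_-=\frac1\pi\int_{y_0}^{y_1}\arctan\frac{\sin\vartheta(y)}{\sinh\delta y}\,dy .
\]
If $J\ne\nu$, then $\vartheta(y_0+x)\sim(|J-\nu|x/(\nu J))^{1/2}$ as $x\downarrow0$. If $J=\nu$, then $\sin\vartheta(y)\le y/(2\nu)$, with asymptotic equality at $0$, and $\int_0^\infty x\,dx/\sinh x=\pi^2/4$. Substituting $y=y_0+x/\delta$ and using dominated convergence, we get
\begin{equation}\label{eq:diff}
\lambda_+-\lambda_-\sim\sqrt{\frac{|J-\nu|}{\pi\nu J}}\;\delta^{-3/2}e^{-2|J-\nu|\delta}\quad(J\ne\nu),\qquad
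\lambda_+-\lambda_-\sim\frac\pi{8\nu\delta^2}\quad(J=\nu).
\end{equation}

Next we locate the zeros. If $Q_\pm(x+iy)=0$, then
\begin{equation}\label{eq:re}
x^2\mp8\nu J\cosh(\delta x)\cos(\delta y)=4\nu^2+4J^2+y^2 .
\end{equation}
So $|x|$ is at least the nonnegative root of $x^2+8\nu J\cosh\delta x=4\nu^2+4J^2$. This root is itself a zero of $Q_-$. Hence, for $J\ne\nu$,
\begin{equation}\label{eq:zeta}
\zeta_+\ge\zeta_-\sim\delta^{-1}|\log(\nu/J)| .
\end{equation}
For $J=\nu$ and a zero of $Q_+$, (\ref{eq:re}) shows that either $x^2\ge8\nu^2$ or $\cos\delta y<0$. In the second case $x^2+8\nu^2(\cosh\delta x-1)\ge y^2\geq\pi^2/(4\delta^2)$. Thus $\zeta_+\ge(1-o(1))\pi/(4\nu\delta^2)$ when $J=\nu$.

On functions $\psi_1(\bs)+x\psi_2(\bs)$, the operator $P_t$ is conjugate to $e^{-\lambda_+t}(T^+_t\oplus T^-_t)$ through multiplication by $\psi^*$. Since $P_\delta$ maps $L^2$ continuously into the bounded functions, $e^{-\gamma\delta}$ is the spectral radius of $P_\delta-\Pi$ on $L^2$. By Lemma \ref{le:spec}, $\gamma$ is the minimum of
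\[
\lambda_+-\lambda_-+\zeta_-1_{\{J<\nu\}}
\]
and a number which is at least $2\zeta_+$. By the estimates above, the first is the smaller one for large $\delta$ in all three cases. The result now follows from (\ref{eq:diff}) and (\ref{eq:zeta}).
\end{proof}

\begin{remark}
The example shows that in Theorem \ref{th:limit} an atom cannot be replaced by its expectation. Let $m(t)=\E[X(t)]$, so that $m'=-2\E[kX]$. The inequality $D(k|\nu)\ge ky-\nu(e^y-1)$ with $y=-m(t)X(t)$ gives $\E[D(k|\nu)]\ge\frac14(m^2)'+\frac\nu2m^2$. Hence the problem with reward $JX(t)\E[X(t-\delta)]$ has value $0$ for all $\delta$ when $J\le\nu/2$. On the other hand, $\Lambda_\infty>0$ for every $J>0$.
\end{remark}

\end{document}
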